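# A Stretched-Exponential Lower Bound on the Worst-Case Arrival Time of Multicopters under High-Gain Free Flight Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In structured airspace, a multicopter flies to a destination line instead of a point. Fu, Quan, Li and Cai proposed a distributed potential-field controller for this task. They obtained arrival from almost every initial state by showing that the undesired equilibria are saddle points. This paper shows that their guarantee cannot be improved to a polynomial bound on the arrival time when the avoidance gain, relative to the flight speed, exceeds a fixed power of the fleet size $M$. We construct a planar task in which every multicopter starts a bounded distance from its line and the maximum speeds differ by a factor of at most five. All but $o(M)$ multicopters remain almost motionless for at least $2^{M^{2/3}}$ time units. This happens from every initial state in a set of inverse-polynomial width. The result concerns the noise-free model and uses exactly tuned orientations of the destination lines.

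## I. Introduction

Low-altitude traffic can be organized by dividing the airspace into zones. The immediate task of a multicopter is then to reach a boundary line while keeping away from the other traffic. Since flight endurance is limited, an operator needs to know both whether the multicopters will arrive and how long they may take.

Potential-field methods usually answer only the first question. Following Rimon and Koditschek [2], one shows that all undesired equilibria are unstable, so that almost every initial state leads to the goal (see also [3]). Teams of robots have many such equilibria, whose geometry is studied in [4] for control barrier functions. Fu, Quan, Li and Cai [1] observed that destination lines make the instability automatic. The attraction toward a distant line is a constant vector, and the repulsive potential is invariant under rotation. Hence a stalled group can always lower its potential by turning. Their theorem gives no arrival time. Finite delays are analyzed in [5], which bounds the duration of blocking for two airplanes.

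It is known that a sequence of saddles can be much slower than a single saddle. Growing passage times appear in the competition model of May and Leonard [6]. The closest work is that of Du *et al.* [7], who constructed an objective on which randomly initialized gradient descent needs exponential time. Zuo [8] gave a planar version. We borrow their mechanism: waiting near one saddle brings a trajectory very close to the stable manifold of the next. In [7], [8], however, the objective is assembled piece by piece for this purpose, and [7] leaves open which structured objectives avoid the effect.

Two difficulties arise for the controller of [1]. *First, the potential cannot be designed.* It is a linear function plus one given radial repulsion for every pair, so only a heading and a speed can be chosen for each multicopter. *Second, no part of the fleet can be parked in a stable state for later use*, because every stalled group has the rotational instability found in [1].

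We overcome both difficulties by arranging the fleet as a long truss whose only unstable motion is rotation. After the truss has turned through a tiny angle, two multicopters slip off. The loss of their torque leaves the others almost exactly balanced again. This is repeated about $(M/\ln M)^{2/3}$ times, with geometrically growing waits. The resulting Theorem 1 has the following features.

- *Stretched-exponential delay.* If the ratio of avoidance gain to speed is at least a fixed power of $M$, the delay is at least $2^{M^{2/3}}$ times the time needed to fly one interaction range.
- *Unchanged controller.* The vehicle model, the barrier function and both saturations are those of [1]. There are no obstacles or walls.
- *Short routes and comparable speeds.* The distances to the destination lines are bounded independently of $M$, and the maximum speeds lie within a factor of five.
- *Tolerance in the initial state.* The headings are tuned exactly, but each multicopter may start anywhere in a disc of inverse-polynomial radius. No two multicopters interact initially.

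To our knowledge, no superpolynomial lower bound of this kind was known for a multi-agent potential-field controller.

## II. Problem Formulation

### A. Multicopter Control Model

We recall the model of [1]. There are $M$ multicopters in the plane, with

$$\dot{\mathbf p}_i=\mathbf v_i,\qquad \dot{\mathbf v}_i=-l_i(\mathbf v_i-\mathbf v_{\mathrm c,i}),\qquad l_i>0 .$$

The filtered position $\boldsymbol\xi_i=\mathbf p_i+\mathbf v_i/l_i$ satisfies

$$\dot{\boldsymbol\xi}_i=\mathbf v_{\mathrm c,i},\qquad \dot{\mathbf p}_i=l_i(\boldsymbol\xi_i-\mathbf p_i).\tag{1}$$

Multicopter $i$ has a maximum speed $v_{\mathrm m,i}$ and a destination line $\mathcal L_i$. Let $\tilde{\boldsymbol\xi}_i$ be $\boldsymbol\xi_i$ minus its projection onto $\mathcal L_i$, and let $d_{ij}=\|\boldsymbol\xi_i-\boldsymbol\xi_j\|$. Write $\operatorname{sat}(\cdot,a)$ for the projection onto the disc of radius $a$ about the origin. The controller is

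$$\mathbf v_{\mathrm c,i}=-\operatorname{sat}\Big(\operatorname{sat}(k_1\tilde{\boldsymbol\xi}_i,v_{\mathrm m,i})+k_2\sum_{j\ne i}\Phi'(d_{ij})\frac{\boldsymbol\xi_i-\boldsymbol\xi_j}{d_{ij}},\ v_{\mathrm m,i}\Big),\tag{2}$$

where $k_1,k_2>0$ and $k_2\Phi$ is the barrier function. The safety radius is $r_{\mathrm s}$, the avoidance radius is $r_{\mathrm a}>r_{\mathrm s}$, and the interaction range is $R=r_{\mathrm s}+r_{\mathrm a}$. A conflict means $d_{ij}\le 2r_{\mathrm s}$.

### B. Problem Formulation

**Assumption 1.** The derivative $\Phi'$ is locally Lipschitz on $(0,\infty)$, and $\Phi=0$ on $[R,\infty)$. On some interval $[R-c,R]$, the function $\Phi$ is $C^3$, with $\Phi''(R^-)>0$.

**Assumption 2.** Multicopter $i$ arrives when $\operatorname{dist}(\mathbf p_i,\mathcal L_i)\le\epsilon_{\mathrm d}$ and $\|\mathbf v_i\|<\epsilon_{\mathrm a}$. It then either leaves the airspace or continues to apply (2) with the same line.

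**Objective.** Given a speed scale $v$, find maximum speeds comparable to $v$, nearby destination lines, and a set of initial states of inverse-polynomial width from which arrival is very slow. The result will be expressed through the dimensionless gain

$$\Lambda=k_2R\,\Phi''(R^-)/v .$$

**Remark 1.** Just below $R$, the barrier function of [1] is a cubic with a double zero at $R$, divided by a positive, piecewise analytic function. It therefore satisfies Assumption 1.

**Remark 2.** No single saddle is weak enough to explain a superpolynomial delay. Consider a conflict-free equilibrium at which every attraction term is saturated and no $d_{ij}$ equals $R$. Take a connected group of $m$ interacting multicopters and, as in [1], test the symmetric linearization on the rotation of this group about its centroid. With $F_{ij}=-k_2\Phi'(d_{ij})\ge0$, as holds for the barrier of [1], the quadratic form equals $\sum F_{ij}d_{ij}$. This is at least $m r_{\mathrm s}\min_i v_{\mathrm m,i}$, because the forces on each multicopter must cancel its attraction. The test vector has squared norm at most $m^3R^2$. Hence some eigenvalue is at least $r_{\mathrm s}\min_i v_{\mathrm m,i}/(MR)^2$.

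## III. Lower Bound on the Arrival Time

### A. Preliminaries

Fix $r_{\mathrm s}$, $r_{\mathrm a}$, $\Phi$ and a number $D\ge4$, which will be the route length in units of $R$. Choose units with $R=v=1$, and suppose that

$$\varepsilon:=1/\Lambda\le M^{-K}.$$

The symbols $O$, $o$ and $\asymp$ refer to $M\to\infty$. We write $O^*(X)$ for a quantity bounded by $M^CX$, where $C$ depends only on the fixed data. The exponent $K$ is chosen last. Thus $O^*(\sqrt\varepsilon)$ is smaller than any inverse power of $M$ fixed beforehand.

Identify the plane with $\mathbb C$. Put $a\cdot b=\operatorname{Re}(\bar ab)$ and $a\times b=\operatorname{Im}(\bar ab)$, and write $x_i$ for $\boldsymbol\xi_i$. While $x_i$ is farther than $v_{\mathrm m,i}/k_1$ from $\mathcal L_i$, its attraction is a constant vector $f_i$ of length $v_{\mathrm m,i}$. We call $f_i$ its *load*.

For a pair $e=\{i,j\}$, put $g_e=(1-d_e)/\varepsilon$. The pair is *in contact* if $g_e>0$. This only means that its repulsion is active. By Assumption 1, the repulsive force is

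$$F_e=\varphi(\varepsilon g_e)/\varepsilon .$$

Here $\varphi$ is a fixed function that vanishes for $s\le0$. For small $s\ge0$ it is $C^2$ and increasing, with $\varphi(s)=s+O(s^2)$. In particular, $F_e=g_e^++O^*(\varepsilon)$ whenever $g_e^+:=\max(g_e,0)$ is $O^*(1)$.

Let $J(x)$ be the matrix whose row $J_e$ is the differential of $d_e$. Then (2) becomes

$$\dot x_i=\operatorname{sat}(A_i,|f_i|),\qquad A=f+J^{\mathrm T}F.\tag{3}$$

We study (3) first and place the destination lines in the proof of Theorem 1.

### B. Task Design and Force Analysis

Let $M$ be a large multiple of four, and set

$$n=\lfloor (M/\ln M)^{2/3}\rfloor,\qquad B=n\ln M,\qquad L=M/4-n .$$

Then

$$n/B\to0,\qquad B/L\to0,\qquad n^2B/L^2\to0.\tag{4}$$

*1) Geometry.* Put $h=\sqrt3/2$ and $u_j=j+\tfrac14+\mathrm ih/2$. The *strip* consists of the $4L$ points $\pm u_j$, $-L\le j<L$. They form two rows of the triangular lattice. Its horizontal unit pairs are called *chords*, and its other unit pairs are called *diagonals*.

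Let $S=\lceil D\rceil+3$. For $1\le k\le n$ and $j=-Sk$, attach a *tooth* consisting of

$$\text{the knob }a_k=u_j+e^{\mathrm i\pi/3}\qquad\text{and}\qquad\text{the rider }r_k=a_k+1 .$$

Both are at height $y=3h/2$. The knob is joined to $u_j$ and $u_{j+1}$ by two *struts*. The rider is joined to its knob and to its *stopper* $u_{j+2}$. We call $u_{j+1}$ the *hub*.

```
          knob ----- rider
          /   \          \
   --- u_j --- hub --- stopper ---     (upper row of the strip)
```

Attach also the opposite teeth $-a_k,-r_k$. This gives $M$ points $q_i$, symmetric about the origin. The *edges* are the chords, the diagonals, the struts and the two joins of each rider. A rider and its hub are at distance one, but this pair is not counted as an edge. All other distances are at least $\sqrt3$.

The *core* consists of the strip and the knobs. For $1\le k\le n+1$, the *cluster* $C_k$ consists of the core and the riders $\pm r_j$ with $j\ge k$. Its edge set $E_k$ has $2|C_k|-3$ elements. Vectors are restricted to the cluster under discussion.

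*2) Loads.* Define forces $\omega^0$ on the core edges. Diagonals and struts receive $\omega^0_e=1$. A chord whose midpoint has abscissa $X$ receives

$$\omega^0_e=1+B(1-|X|/L).$$

Give the core the loads $f=-J(q)^{\mathrm T}\omega^0$. Adjacent chord forces differ by $O(B/L)$, so each core load has length $1$, $\sqrt3$ or $2$, up to $o(1)$. Give the riders $\pm r_k$ the loads $\mp\frac12e^{\mathrm i\beta_k}$, where the angles $\beta_k$ remain to be chosen. All speeds lie in $[\frac12,\frac52]$, and the loads of each cluster sum to zero.

Put $Z=\sum_e\omega^0_e\asymp BL$ and $\gamma=y/Z$. Define $Z_k>0$ and a small angle $\theta_k$ by

$$Z_ke^{\mathrm i\theta_k}=-\sum_{i\in C_k}\bar q_if_i=Z+\sum_{j\ge k}\bar r_je^{\mathrm i\beta_j}.\tag{5}$$

The last sum is $O(n^2)=o(Z)$, so $Z_k=(1+o(1))Z$. Also $\theta_{n+1}=0$. At the configuration $e^{\mathrm i\theta}q$, the loads of $C_k$ exert the torque $Z_k\sin(\theta-\theta_k)$. Put

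$$I_k=\sum_{i\in C_k}|q_i|^2\asymp L^3,\qquad \lambda_k=Z_k/I_k\asymp B/L^2 .$$

The angles will be chosen in the order $\beta_n,\dots,\beta_1$. They are always *admissible*, meaning that

$$|\beta_k-\theta_{k+1}|\le\gamma/10 .$$

By (5), $Z_k\sin(\theta_k-\theta_{k+1})=-y+O(n\gamma)$. Together with (4), this gives

$$\theta_{k+1}-\theta_k=(1+o(1))\gamma,\qquad \theta_k=O(n\gamma)=o(1/L),\qquad n^2/L^3=o(\gamma).\tag{6}$$

*3) Forces.* The next three lemmas use elementary truss statics.

**Lemma 1.** There is $\mu>0$ with $1/\mu=O^*(1)$ such that

$$\|J(x)^{\mathrm T}\omega\|^2\ge\mu\|\omega\|^2\qquad(\omega\in\mathbb R^{E_k})$$

in a neighborhood of inverse-polynomial radius of every rigid copy of $C_k$. The same holds if the riders $\pm r_k$ are moved to positions where the angle between their two edges is bounded away from $0$ and $\pi$, and the lengths of these edges are at least $\frac12$.

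*Proof.* We recover $\omega$ from the resultants $J^{\mathrm T}\omega$. First solve the $2\times2$ system at each rider, and then at each knob. Regard the forces so found as external forces on the strip.

A vertical line between consecutive strip points cuts exactly one diagonal. The force on this diagonal is $\pm1/h$ times the total vertical force on the strip points to the left of the line. The chord forces then follow by summing the horizontal balances along each row, starting from the left end. Thus $\|\omega\|=O^*(\|J^{\mathrm T}\omega\|)$. The estimate extends to a neighborhood because $J$ has bounded derivatives. $\square$

For a configuration of $C_k$, define its angle by $\theta=\arg\sum_{i\in C_k}\bar q_ix_i$. By Lemma 1 and the edge count, the centroid, the angle and the edge lengths are coordinates near the rigid copies. The inverse function theorem bounds the first three derivatives of the inverse chart by $O^*(1)$. In particular, if all $g_e=O^*(1)$ in this chart, then $x$ is within $O^*(\varepsilon)$ of a translate of $e^{\mathrm i\theta}q$.

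Suppose that a rider of pair $j$ turns rigidly with the cluster, at angle $\theta=O(n\gamma)$ and angular velocity $\Omega=O(n/L^3)$. Its velocity is $o(\gamma)$ by (6). In the rotating frame, its knob pushes it in direction $1$ and its stopper pushes it in direction $e^{2\pi\mathrm i/3}$. The two forces are therefore

$$\omega_{\rm knob}=\tfrac12+o(1),\qquad h\,\omega_{\rm stopper}=\tfrac12\sin(\beta_j-\theta)+o(\gamma).\tag{7}$$

**Lemma 2.** Place $C_k$ at $e^{\mathrm i\theta}q$, where $\theta_k-2\gamma\le\theta\le\theta_k+\gamma/4$. If $k\ge2$, allow the following extra forces, written in the rotating frame:

- a force $-Ne^{\mathrm i\chi}$ on the knob $a_{k-1}$, with $|N|\le\frac12+o(1)$ and $|N\sin\chi|\le\frac14+o(1)$;
- a force $o(1)$ on the stopper of that tooth;
- the opposite forces at the opposite tooth.

Let $\omega\in\mathbb R^{E_k}$ be the unique vector for which the sum of the loads, the extra forces and $J^{\mathrm T}\omega$ is a rigid velocity field. This field is a rotation with $\Omega=O(n/L^3)$. The chord forces are $(1+o(1))\omega^0_e$. The rider–stopper forces lie between $\gamma/4$ and $o(1)$. All other edge forces lie between two positive constants.

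*Proof.* Work in the rotating frame. Edge forces exert no net force or torque. Hence the field is a rotation about the origin, and $I_k\Omega=O(Z\gamma+n)=O(n)$. Since $0.6\gamma\le\beta_j-\theta\le O(n\gamma)$ for $j\ge k$, equation (7) proves the claims for the rider edges.

On the core, $\omega-\omega^0$ balances the forces from the riders, the extra forces, and the residuals

$$(e^{-\mathrm i\theta}-1)f_i-\mathrm i\Omega q_i .$$

Each residual is $O(n\gamma)$. The sum of $f_i$ over the strip points to the left of a vertical line is $O(B)$, because only the cut edges and $O(n)$ struts contribute. The residuals of these points thus sum to $O(n\gamma B+|\Omega|L^2)=O(n/L)$.

A knob receives a force of length at most $\frac12+o(1)$. So each strut force changes by at most $1/(2h)+o(1)<0.6$.

Next consider the change in the vertical force that a tooth passes to the strip. It is $O(n\gamma)$ for a tooth without extra forces, and all such teeth together contribute $O(n^2\gamma)=o(1)$. It is at most $\frac14+o(1)$ for the tooth with extra forces. If a vertical line passes through a tooth, the part passed to the left of the line is at most $\frac12+o(1)$. Hence each diagonal force in the left half changes by at most $(\frac34+o(1))/h<0.9$. To the left of all teeth, the change is $O(n/L)$.

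Finally, sum the horizontal balances from the left end. To the left of all teeth, a chord force changes by $O\big((n/L)(L-|X|+1)\big)=o(\omega_e^0)$. Each of the remaining $O(n)$ points of the left half adds $O(1)$. There the total change is $O(n)=o(B)$, whereas $\omega^0_e=(1+o(1))B$. The right half follows by symmetry. $\square$

The large chord forces also lift each rider off its hub. Call a hub and its six neighbors a *wheel*.

**Lemma 3.** Let a wheel be within a small absolute distance of a rigid copy of its nominal position. Suppose that $g_e=(1+o(1))B$ on its three chords, $|g_e|=O(1)$ on its diagonals and struts, and $g_e\le O(1)$ on the two rider edges. Then the distance from the rider to the hub is at least $1+\varepsilon$.

*Proof.* The six angles at the hub sum to $2\pi$. By the cosine rule, the linearization of this identity says that the length changes of the six spokes and of the six rim pairs have equal sums. So the rider–hub distance is locally a smooth function of the other eleven lengths. At the nominal position, its partial derivatives are $+1$ for rim pairs and $-1$ for spokes.

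Both rider edges are on the rim. Replacing their lengths $d_e$ by $\min(d_e,1)$ therefore does not increase this function. Two chords are spokes and one is on the rim. The distance is thus at least $1+\varepsilon(2B-B-o(B))-O(\varepsilon^2B^2)\ge1+\varepsilon$. $\square$

### C. Motion Near a Saddle

Let $\bar\omega(\theta)$ denote the forces of Lemma 2 without extra forces, and put $z=g-\bar\omega(\theta)\in\mathbb R^{E_k}$. In the chart above, and modulo translations, define

$$\mathcal T_k=\{|\theta-\theta_k|\le\gamma/4,\ \|z\|\le M^{-2}\},\qquad \Sigma_k=\mathcal T_k\cap\{\theta=\theta_k+\gamma/4\}.$$

Since $M^{-2}=o(\gamma)$, Lemmas 2 and 3 show that the pairs in contact in $\mathcal T_k$ are exactly the edges. Moreover, $|A_i|=o(1)$ there. Thus the saturation in (3) is inactive and the centroid is constant.

**Lemma 4.** Consider (3) for the cluster $C_k$.

(i) A solution can leave $\mathcal T_k$ only through $\theta=\theta_k\pm\gamma/4$. If $z=O^*(\varepsilon)$ initially, this persists in $\mathcal T_k$. There is $\eta=O^*(\varepsilon)$ such that, once $|\theta-\theta_k|\ge\eta$, this quantity grows at an exponential rate between $\lambda_k/2$ and $2\lambda_k$.

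(ii) There is a point $P_k\in\Sigma_k$ with the following property. Any solution that reaches $\Sigma_k$ after spending the preceding time $T$ in $\mathcal T_k$ is then within $\exp(-\mu T/(2\varepsilon))$ of a translate of $P_k$. With its centroid at the origin, $P_k$ is centrally symmetric. It has $z=O^*(\varepsilon)$ and, for $k\le n$, depends continuously on $\beta_k$.

*Proof.* In the chart, $x$ is a smooth function of $(\theta,\varepsilon g)$. Hence

$$A=\mathrm i\lambda_k\sin(\theta-\theta_k)\,e^{\mathrm i\theta}q+J(e^{\mathrm i\theta}q)^{\mathrm T}z+O^*(\varepsilon),$$

where the error bound holds in the $C^1$ norm in $(\theta,z)$. At a rigid copy, $\nabla\theta=\mathrm ie^{\mathrm i\theta}q/I_k$, and this vector lies in the kernel of $J$. Using $\varepsilon\dot g=-JA$, we obtain

$$\dot\theta=\lambda_k\sin(\theta-\theta_k)+\varepsilon G_1(\theta,z),\qquad \dot z=-\varepsilon^{-1}Hz+G_2(\theta,z).\tag{8}$$

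Here $H=J(q)J(q)^{\mathrm T}\succeq\mu I$, and $G_1,G_2$ have $C^1$ norm $O^*(1)$. This proves (i).

For (ii), we use the cone argument that is standard for slow manifolds (cf. [9]). For two solutions in $\mathcal T_k$, put $\vartheta=|\Delta\theta|$ and $\zeta=\|\Delta z\|$. By (8), for some $\kappa=O^*(1)$,

$$\dot\vartheta\ge-\kappa(\vartheta+\zeta),\qquad \dot\zeta\le-\mu\zeta/\varepsilon+\kappa(\vartheta+\zeta).$$

So the condition $\zeta\le\vartheta$ is preserved forward in time. If two distinct solutions reach $\Sigma_k$ at the same moment, then $\vartheta=0<\zeta$ at that moment. Hence $\zeta>\vartheta$ throughout their common past in $\mathcal T_k$, and there $\dot\zeta\le-\mu\zeta/(2\varepsilon)$.

It follows that the points of $\Sigma_k$ with a past of length $T$ in $\mathcal T_k$ form a compact set of diameter at most $\exp(-\mu T/(2\varepsilon))$ in configuration space modulo translations.

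This set is nonempty. Indeed, consider the segment $z=0$. The initial points that leave through the upper face and those that leave through the lower face form disjoint, nonempty, relatively open sets. A boundary point of the first set never leaves. Nearby points of the first set therefore leave arbitrarily late.

These nested compact sets meet in one point $P_k$, the unique point of $\Sigma_k$ with an infinite past in $\mathcal T_k$. Uniqueness gives central symmetry. Uniqueness and compactness give continuity in $\beta_k$. The second equation of (8) gives $z=O^*(\varepsilon)$. $\square$

### D. Heading Design

We now follow the solution from $P_k$ while the riders $\pm r_k$ leave. It is convenient to use the auxiliary system

$$\dot x_i=A_i+\operatorname{sat}\big(\operatorname{sat}(A_i,|f_i|)-A_i,\ \varepsilon\big).\tag{9}$$

It is locally Lipschitz, preserves central symmetry, and satisfies $\dot x=A+O^*(\varepsilon)$. It agrees with (3) wherever all $|A_i|\le|f_i|+\varepsilon$. Lemma 7 will verify this inequality for the selected $\beta_k$.

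For $E'\subseteq E_k$, the *ideal forces* $\omega(x)$ are the unique forces supported on $E'$ for which the *ideal velocity* $A^*=f+J^{\mathrm T}\omega$ satisfies $J_eA^*=0$ on $E'$. They describe hard discs with contact set $E'$, as in the crowd model of [10]. By Lemma 1, $\omega$ and its derivative are $O^*(1)$.

**Lemma 5.** Let a solution of (9) satisfy the following conditions on a time interval:

- Lemma 1 applies, only edges of $E_k$ are in contact, and $g^+=O^*(1)$;
- $g_e\ge0$ for $e\in E'$;
- $J_eA^*\ge-O^*(\varepsilon)$ for every $e\in E_k\setminus E'$ that is in contact.

If $g^+-\omega=O^*(\varepsilon)$ initially, then $g^+-\omega=O^*(\varepsilon)$ throughout the interval.

*Proof.* Put $\Delta=g^+-\omega$. Then $\dot x=A^*+J^{\mathrm T}\Delta+O^*(\varepsilon)$. For $e\notin E'$ we have $\Delta_e=g_e^+\ge0$ and $\frac{d}{dt}\frac12\Delta_e^2=\Delta_e\dot g_e$. Consequently

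$$\frac\varepsilon2\frac{d}{dt}\|\Delta\|^2=-\langle\Delta,J\dot x+\varepsilon\dot\omega\rangle\le-\mu\|\Delta\|^2+O^*(\varepsilon)\|\Delta\| .$$

The claim follows. $\square$

**Lemma 6.** Let $1\le k\le n$, and fix admissible $\beta_n,\dots,\beta_{k+1}$. For every admissible $\beta=\beta_k$, the solution of (9) from $P_k$ reaches a first time $t_3=O^*(1)$ at which the riders of pair $k$ are at distance $1.1$ from their knobs. At that time they are at $\pm(a_k+\mathrm i-\sqrt{0.21})+o(1)$, and $C_{k+1}$ lies in $\mathcal T_{k+1}$ with

$$z=O^*(\varepsilon),\qquad \theta=\beta+o(\gamma).$$

The time $t_3$ and the state at $t_3$ depend continuously on $\beta$.

*Proof.* The solution is centrally symmetric, so we describe only the rider $r_k$ and its knob $a=a_k$. Denote their current positions by $x_r$ and $x_a$. There are three phases, each with its own set $E'$.

In each phase, consider the maximal interval on which $\|g^+-\omega\|\le\sqrt\varepsilon$, only edges are in contact, and the angles stay in the ranges stated below. On this interval, $\dot x=A^*+O^*(\sqrt\varepsilon)$. We apply Lemma 2 to $C_{k+1}$, with the ideal forces of the departing riders as extra forces. It keeps all of $E_{k+1}$ in contact, so $C_{k+1}$ stays within $O^*(\varepsilon)$ of a rigid copy. Lemma 3 keeps the riders off their hubs. Once the departing rider leaves the neighborhood in Lemma 3, its path below has a fixed positive clearance from the hub. Along this path its two edges remain uniformly nonparallel, so Lemma 1 applies.

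It remains, in each phase, to check the angle ranges, the bounds on the extra forces and the last condition of Lemma 5. That lemma then improves $\sqrt\varepsilon$ to $O^*(\varepsilon)$, so the interval extends to the end of the phase.

The first two phases end when $g_e=0$ on two opposite edges. At that moment, $J_eA=O^*(\varepsilon)$ on the old set $E'$, and $g^+=O^*(\varepsilon)$ outside the new one. By Lemma 1, $g^+$ is within $O^*(\varepsilon)$ of the new ideal forces. The new ideal velocity also satisfies

$$J_eA^*=O^*(\varepsilon)\quad\text{on the edges just opened.}\tag{10}$$

*Phase 1: rigid turning.* Take $E'=E_k$ and $\theta_k+\gamma/5\le\theta\le\theta_{k+1}+\gamma/4$. The ideal angular velocity is $\lambda_k\sin(\theta-\theta_k)\asymp L^{-3}$. The rider forces are given by (7), so they are allowed as extra forces in Lemma 2. The first contacts to open are therefore the stopper edges of pair $k$. This happens at a time $t_1=O^*(1)$, with $\theta=\beta+o(\gamma)$.

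From now on, $\theta$ denotes the angle of $C_{k+1}$. This changes its value by only $O^*(\varepsilon)$. We work in the range $|\theta-\theta_{k+1}|\le\gamma/9$.

*Phase 2: sliding around the knob.* Remove the two stopper edges from $E'$. Write the direction of $x_r-x_a$ as $e^{\mathrm i(\theta+\chi)}$, and put

$$\psi=\chi+\theta-\beta,\qquad \ell=a\times e^{\mathrm i\chi}=-|\operatorname{Re}a|\sin\chi-y\cos\chi .$$

Initially $\chi=O^*(\varepsilon)$. Consider the exact configuration with angles $\theta,\chi$ and unit lengths on $E'$. Let $N$ be its ideal rider–knob force, and let $\Omega$ and $\Gamma$ be its ideal values of $\dot\theta$ and $\dot\chi$.

The torque balance is $I_{k+1}\Omega=Z_{k+1}\sin(\theta-\theta_{k+1})-2N\ell$. Combining it with the normal and tangential components of the rider's velocity relative to the knob gives

$$N=\tfrac12\cos\psi+\ell\Omega,\qquad \Gamma=\tfrac12\sin\psi-(1+a\cdot e^{\mathrm i\chi})\Omega,\tag{11}$$

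$$\Omega=\frac{Z_{k+1}\sin(\theta-\theta_{k+1})-\ell\cos\psi}{I_{k+1}+2\ell^2}.\tag{12}$$

Thus $\Omega=O(n/L^3)$, and its partial derivatives in $(\theta,\chi)$ are $O(B/L^2)$. By (4), the terms containing $\Omega$ in (11) are $o(1)$ in the $C^1$ norm. In particular, $N=\frac12\cos\chi+o(1)$, which satisfies both bounds in Lemma 2.

Suppose first that $-\gamma\le\chi\le\pi/3$. Since $|\operatorname{Re}a|>y$, we have $-\ell\ge y-o(1)$. The numerator of (12) is therefore at least $y/2-y/9-o(1)$, and $\Omega\ge cL^{-3}$ for a constant $c>0$. Both partial derivatives of $\Gamma$ lie in $[\frac15,1]$.

The squared distance from the rider to its stopper in the exact configuration is $4-2\sqrt3\cos(\chi+\pi/6)$. Its derivative is bounded below by a positive constant for $-\gamma\le\chi\le2\pi/3$. Hence (10) gives $\Gamma(t_1)=O^*(\varepsilon)$. As long as $\Gamma\ge\Gamma(t_1)$,

$$\dot\Gamma=\Gamma_\chi\Gamma+\Gamma_\theta\Omega+O^*(\sqrt\varepsilon)\ \ge\ \Gamma/5+cL^{-3}/10>0 .$$

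So $\Gamma$ increases, and $\Gamma\ge-O^*(\varepsilon)$. This is the last condition of Lemma 5.

Since $\Gamma\le1$, this part of the motion lasts $O(\ln M)$. During it, $\chi\ge-O^*(\sqrt\varepsilon)$ and $\theta$ changes by $O(n\ln M/L^3)=o(\gamma)$. It must therefore end at $\chi=\pi/3$.

For $\pi/3\le\chi\le2\pi/3$, we have $\Gamma\ge\frac13$. By (11), the knob contact opens after a further time $O(1)$. Call this moment $t_2$. Then $\chi(t_2)=\pi/2+o(1)$, and still $\theta=\beta+o(\gamma)$.

*Phase 3: separation.* Take $E'=E_{k+1}$. There are now no ideal extra forces, and $\Omega=\lambda_{k+1}\sin(\theta-\theta_{k+1})$. Put

$$w=x_r-x_a,\qquad Q=w\cdot(f_r-\mathrm i\Omega x_a).$$

On the rider–knob edge, $|w|J_eA^*=Q+O^*(\varepsilon)$. By (10), $Q(t_2)=O^*(\varepsilon)$. Differentiation gives $\dot Q=\frac14+o(1)$ on $[t_2,t_2+1]$. The stopper is out of range, so Lemma 5 applies. We obtain $\frac{d}{dt}|w|^2=2Q+O^*(\varepsilon)$, and hence

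$$|w|^2-1\ge\tfrac15(t-t_2)^2-O^*(\varepsilon)(t-t_2).\tag{13}$$

Also $w=\mathrm i-(t-t_2)/2+o(1)$. So $|w|$ crosses $1.1$ transversally at a time $t_3<t_2+1$, while $\theta$ changes by $o(\gamma)$. Lemma 5 gives $z=O^*(\varepsilon)$. Continuity in $\beta$ follows from transversality and Lemma 4(ii). $\square$

After $t_3$, we discard pair $k$ and follow $C_{k+1}$ alone. The proof of Theorem 1 will check that discarded riders never interact again.

**Lemma 7.** For every $T\ge\varepsilon^{-1/2}$, there is an admissible $\beta_k$ with the following properties.

(i) On $[t_3,t_3+T]$, the cluster $C_{k+1}$ stays in $\mathcal T_{k+1}$, with $z=O^*(\varepsilon)$ and $|\theta-\theta_{k+1}|\le\gamma/8$. It ends at $\theta=\theta_{k+1}+\gamma/8$.

(ii) The whole solution from $P_k$ solves (3).

(iii) There is $\kappa=O^*(1)$, independent of $T$, such that the following holds whenever $\delta e^{\kappa T}\le\varepsilon^4$. Every solution of (3) that starts within $\delta$ of $P_k$, symmetric or not, stays within $\delta e^{\kappa T}$ of this solution until time $t_3+T$.

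*Proof.* (i) Let $\mathcal B^+$ and $\mathcal B^-$ be the sets of admissible $\beta$ for which, after $t_3$, the quantity $\theta-\theta_{k+1}$ leaves $(-\gamma/8,\gamma/8)$ upward and downward, respectively. These exits are transversal by Lemma 4(i). So the two sets are disjoint and relatively open, and the exit time is continuous on each.

By Lemma 6, the endpoints $\theta_{k+1}\pm\gamma/10$ lie in $\mathcal B^\pm$ and have exit times $O^*(1)<T$. Consider the component of $\mathcal B^+$ that contains the upper endpoint. Its infimum belongs to neither set, so the exit time tends to infinity there. The intermediate value theorem gives a $\beta$ whose exit occurs exactly at $t_3+T$.

(ii) For this $\beta$, we must have $|\theta(t_3)-\theta_{k+1}|\le\max(\eta,\varepsilon)$. Otherwise Lemma 4(i) would force an exit within time $O^*(\ln(1/\varepsilon))<T$.

In Phase 3, $\dot\theta=\lambda_{k+1}\sin(\theta-\theta_{k+1})+O^*(\varepsilon)$. Hence also $\theta(t_2)-\theta_{k+1}=O^*(\varepsilon)$. Moreover, $N(t_2)=O^*(\varepsilon)$. The torque balance and (11) now show that $\ell\Omega$ and $\cos\psi$ are both $O^*(\varepsilon)$ at $t_2$.

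Members of $C_{k+1}$ always have $|A_i|=o(1)$. Before $\chi$ reaches $\pi/3$, the departing rider has $|A_r|\le h/2+o(1)<0.44$. Afterwards its only possible contact is the knob. If $F$ is the force of this contact, then

$$\tfrac14-|A_r|^2=F(\cos\psi-F).\tag{14}$$

Between $\chi=\pi/3$ and $t_2$, the two factors equal $\frac12\cos\psi\pm\ell\Omega+O^*(\varepsilon)$. On this interval,

$$\frac{d}{dt}\big(\tfrac12\cos\psi\pm\ell\Omega\big)=-\tfrac14\sin^2\psi+o(1)\le-\tfrac16 .$$

Both factors are therefore at least $(t_2-t)/6-O^*(\varepsilon)$. Together with (13), this gives a number $\tau=O^*(\varepsilon)$ with three properties:

- For $t\le t_2-\tau$, we have $|A_r|^2\le\frac14-\varepsilon^2$.
- For $t_2+\tau\le t\le t_3$, we have $|w|\ge1+\varepsilon^2$, and so $A_r=f_r$.
- For $|t-t_2|\le\tau$, both factors in (14) are $O^*(\varepsilon)$, and so $|A_r|\le\frac12+O^*(\varepsilon^2)<\frac12+\varepsilon$.

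Thus (9) agrees with (3) along the solution.

(iii) In a ball of radius $\varepsilon^4$ about the solution, $A$ changes by $O^*(\varepsilon^3)$, and pairs outside $E_k$ stay out of contact. By the margins just found, the vector field of (3) equals $A$ throughout this ball whenever $|t-t_2|\ge\tau$.

The force of one pair, as a function of its relative position, has a nonpositive radial derivative. Its tangential derivative is $F_e/d_e=O^*(1)$. Summing over pairs gives

$$\langle A(x)-A(x'),x-x'\rangle\le O^*(1)\|x-x'\|^2$$

in the ball. During the remaining interval, of length $2\tau$, the vector field has Lipschitz constant $O^*(1/\varepsilon)$. Gronwall's inequality bounds the total amplification by $\exp\big(O^*(t_3+T+\tau/\varepsilon)\big)=\exp(O^*(T))$. $\square$

### E. Arrival Time Analysis

We first show that a fleet with no initial contacts enters $\mathcal T_1$. Put $\alpha=M^{-K_0}$, where $K_0$ is a sufficiently large constant chosen before $K$. Define the nominal initial positions

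$$p_i^0=(1+4\alpha^2)\,e^{\mathrm i(\theta_1+\alpha)}q_i .$$

**Lemma 8.** If $|x_i(0)-p_i^0|\le\alpha^2$ for all $i$, then no pair is initially in contact. At some time $t\le\alpha^{3/2}$, the solution of (3) lies in $\mathcal T_1$, with $\alpha/2\le\theta-\theta_1\le2\alpha$.

*Proof.* All initial distances are at least $1+2\alpha^2$. Put $x^*=e^{\mathrm i\theta_1}q$ and $\omega^*=\bar\omega(\theta_1)$, so that $f=-J(x^*)^{\mathrm T}\omega^*$. Speeds are bounded. Hence, for $t\le\alpha^{3/2}$,

$$x-x^*=O^*(\alpha),\qquad \theta-\theta_1=\alpha+O^*(\alpha^{3/2}).$$

Consider the Lyapunov-like function

$$W=k_2\sum_e\Phi(d_e)-\langle f,x-x^*\rangle ,$$

where the sum is over all pairs. It satisfies $\dot W=-\langle A,\dot x\rangle\le-\|\dot x\|^2$. By (5), $W(0)=Z_1(\cos\alpha-1)+O^*(\alpha^2)=O^*(\alpha^2)$. Expanding the edge lengths about $x^*$ and using $\omega^*>0$ gives

$$W\ge\sum_{e\in E_1}\Big(\frac{((1-d_e)^+)^2}{4\varepsilon}-\omega^*_e(1-d_e)\Big)-O^*(\alpha^2)\ge-O^*(\varepsilon+\alpha^2).$$

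Take $K\ge2K_0$. Then $\|\dot x\|=O^*(\alpha^{1/4})$ at some time $t\le\alpha^{3/2}$. At that time no command is saturated, so $A=\dot x$.

The identity $\sum_eF_ed_e=\langle A-f,x\rangle$ gives $F=O^*(1)$. Therefore

$$J(x^*)^{\mathrm T}(F-\omega^*)=O^*(\alpha^{1/4}),\tag{15}$$

where the rider–hub pairs are included, with $\omega^*=0$ on them. In the rotating frame, the vertical component of (15) at a rider gives $F_{\rm hub}+F_{\rm stopper}=o(1)$. Hence $F_{\rm hub}=o(1)$.

On a wheel, the forces $+1$ on the spokes and $-1$ on the rim have zero resultant at every point. Subtract $F_{\rm hub}$ times this vector on each wheel, and apply Lemma 1. The wheels are disjoint, so $F_e=\omega_e^*+o(1)$ on every edge. Lemma 3 then shows that every $F_{\rm hub}$ is zero.

Now (15) and Lemma 1 give $F=\omega^*+O^*(\alpha^{1/4})$. For large $K_0$, all edges are thus in contact and $\|z\|=O^*(\alpha^{1/4})\le M^{-2}$. $\square$

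We can now state the main result in the original units.

**Theorem 1.** Let Assumptions 1 and 2 hold, and fix $D\ge4$. There are constants $K$ and $M_0$, depending only on $r_{\mathrm s}$, $r_{\mathrm a}$, $\Phi$ and $D$, with the following property. Let $M\ge M_0$ be a multiple of four, and put $n=\lfloor(M/\ln M)^{2/3}\rfloor$. Let the positive parameters $v,k_1,k_2,\epsilon_{\mathrm d},\epsilon_{\mathrm a},l_i$ satisfy

$$\Lambda\ge M^K,\qquad \epsilon_{\mathrm d}+3v/k_1\le(D-3)R .$$

Then there are maximum speeds $v_{\mathrm m,i}\in[v/2,5v/2]$, points $\mathbf p_i^0$, and lines $\mathcal L_i$ with $\operatorname{dist}(\mathbf p_i^0,\mathcal L_i)\le(D+1)R$, such that every solution of (1) and (2) with

$$\|\mathbf p_i(0)-\mathbf p_i^0\|\le RM^{-K},\qquad \|\boldsymbol\xi_i(0)-\mathbf p_i^0\|\le RM^{-K}\qquad(1\le i\le M)$$

behaves as follows. No two multicopters interact initially. Until time

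$$T^*=\frac Rv\,\Lambda^{n/2}\ \ge\ \frac Rv\,2^{M^{2/3}},$$

there is no conflict, and $M-2n$ multicopters stay within $R/10$ of their points $\mathbf p_i^0$ and do not arrive.

*Proof.* Return to the normalized units, and put $T_k=\varepsilon^{-(k-1)/2}$. Choose $\beta_n,\dots,\beta_1$ in this order, using Lemma 7 with $T=T_{k+1}$ for $\beta_k$. This is consistent because the system for $C_k$ does not involve $\beta_1,\dots,\beta_{k-1}$.

Set $v_{\mathrm m,i}=|f_i|$. Let $\mathcal L_i$ be the line through $q_i+Df_i/|f_i|$ with normal $f_i$, and take the points $p_i^0$ of Lemma 8. We first follow (3), discarding each released pair, and then check that this describes the actual flight.

*Passage through the saddles.* We claim that, for each $k\le n+1$, the cluster $C_k$ reaches $\Sigma_k$ after spending the preceding time $T_k$ in $\mathcal T_k$.

For $k=1$, Lemma 8 places the fleet in $\mathcal T_1$ with $\eta<\theta-\theta_1\le2\alpha$. By Lemma 4(i), it leaves through $\Sigma_1$. This takes more than $T_1=1$, because $\lambda_1=o(1)$ and $\alpha=o(\gamma)$.

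Suppose that the claim holds for some $k\le n$. By Lemma 4(ii), on reaching $\Sigma_k$ the cluster is within

$$\delta=\exp\Big(-\frac{\mu T_k}{2\varepsilon}\Big)=\exp\Big(-\frac{\mu T_{k+1}}{2\sqrt\varepsilon}\Big)$$

of a translate of $P_k$. For large $K$, we have $\mu/(2\sqrt\varepsilon)\ge\kappa+1$, with $\kappa$ from Lemma 7(iii). Hence

$$\delta e^{\kappa T_{k+1}}\le e^{-T_{k+1}}\le\varepsilon^4 .$$

So the solution follows a translate of the tuned solution within $\varepsilon^4$. This changes $\theta$ and $z$ by only $O^*(\varepsilon^3)$. Thus $C_{k+1}$ spends time $T_{k+1}$ in $\mathcal T_{k+1}$, and then has $\theta\ge\theta_{k+1}+\gamma/9$. By Lemma 4(i), it remains in $\mathcal T_{k+1}$ until it reaches $\Sigma_{k+1}$. This proves the claim. The last wait alone lasts at least $T_{n+1}=\Lambda^{n/2}$.

*Displacement of the core.* On entry into $\mathcal T_1$, the centroid is $O^*(\alpha)$. Each stage changes it by at most $\varepsilon^4$. By (6), the angle remains $o(1/L)$. So the filtered position of every core member stays within $o(1)$ of $q_i$, and hence of $p_i^0$.

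*Agreement with the controller.* Until its time $t_3$, a rider advances less than $2$ along its heading. Every filtered position in the current cluster therefore stays on its initial side of its line, at distance more than $D-2$. By (1), $\mathbf p_i(t)$ is a convex combination of $\mathbf p_i(0)$ and past filtered positions. It obeys the same bound, and for a core member it stays within $o(1)$ of $p_i^0$. By the condition on $D$, no member of the current cluster arrives, and its attraction is the constant vector $f_i$.

After $t_3$, the rider $r_k$ moves along the normal to its line, and its filtered position does not cross that line. Its path is within $o(1)$ of the segment

$$\{a_k+\mathrm i-s:\ \sqrt{0.21}\le s\le D-1\}.$$

This segment is at distance $1.1$ from its own knob and at height $1+h$ above the strip. Its horizontal distance from the other teeth on that side, and from the paths of their riders, is at least $S-D\ge3$. The opposite rider behaves in the same way. Released riders thus never interact again, whether they hover or leave the airspace, and discarding them was justified.

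Finally, all distances $d_{ij}$ remain at least $1-o(1)>2r_{\mathrm s}$, so no conflict occurs. For $K\ge2$ and large $M$, we have $\Lambda^{n/2}\ge M^n\ge2^{M^{2/3}}$. $\square$

**Corollary 1.** Fix all parameters of the controller of [1], including $k_2$, and a common value of $l_i$. There are tasks with arbitrarily large $M$, bounded route lengths and speeds of order $M^{-K}$, in which each multicopter alone would arrive in time $O(M^K)$. Nevertheless, the fleet needs time at least $2^{M^{2/3}}$ from every start at rest in a product of discs of radius $RM^{-K}$.

*Proof.* Take $v=k_2R\,\Phi''(R^-)M^{-K}$ and $D=4+\epsilon_{\mathrm d}/R$, and apply Theorem 1. $\square$

## IV. Discussion

Theorem 1 neither uses nor contradicts the convergence theorem of [1]. The constructed solutions leave each of the $n+1$ sets $\mathcal T_k$ in finite time, and each saddle is unstable at an inverse-polynomial rate. The delay arises because each wait removes almost all of the uncertainty needed to leave the next saddle quickly. Randomizing the initial positions within the stated discs does not help, since the bound holds for every such start.

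The theorem can be read in two ways. With fixed speeds and a polynomially large gain $k_2$, each multicopter alone would arrive in bounded time, while the fleet needs stretched-exponential time. With a fixed gain, Corollary 1 excludes any bound that is polynomial in the fleet size, the solo flight times and the inverse of the initial uncertainty.

There are three limitations. First, the proof needs $\Lambda\ge M^K$, so it does not settle the case in which $\Lambda$ stays bounded as the fleet grows. Second, the headings are exact real numbers, and no claim is made under heading errors or persistent noise. Repeated random perturbation removes the analogous delay for smooth optimization problems [11], and it would be useful to prove a similar result for (2). Third, we give no matching upper bound, and the exponent $2/3$ is not claimed to be optimal.

## V. Conclusions

This paper has studied the arrival time of distributed free flight control with destination lines. In the noise-free model with a polynomially large ratio of gain to speed, suitably tuned headings hold almost all of $M$ multicopters nearly still for $2^{M^{2/3}}$ time units. This happens from a whole set of initial states of inverse-polynomial width. The rotational instability that rules out stable deadlock therefore does not by itself give a polynomial arrival time.
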